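# A SHORT PROOF OF THE RANK LOWER BOUND FOR TRANSPORTED GAUSSIAN MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Diagonal-plus-low-rank covariances make Gaussian classifiers inexpensive, and a change of coordinates shared by all classes enlarges what they can represent. The rank lower bound for the CorTG model limits this gain: a common rank $r$ forces every commutator of relative covariances to have rank at most $8r$. We give a proof from one telescoping identity and one transposition. It uses no Woodbury formula, column-space analysis, tensor decomposition, or enlarged matrix. The proof allows class-dependent ranks and yields $6r$ in place of $8r$, a constant that can also be derived from Strassen's inequality for tensor rank. We further show that the bound is attained for almost every choice of parameters whenever the dimension permits.

## 1 INTRODUCTION

Simultaneous diagonalization of quadratic forms is a standard tool in statistics, signal processing, and optimization (Wang & Jiang, 2021). Two covariance matrices can always be made diagonal in a common basis, but three usually cannot. The CorTG model for correlation matrices (Anonymous, 2027) gives each class a diagonal-plus-low-rank (DPLR) covariance after a shared transformation. This raises the question of how much rank the classes need when the transformation is affine.

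Anonymous (2027) gives a lower bound in terms of commutators, stated as Theorem 3.4 for a common rank and as Theorem B.14 for class-dependent ranks. We take this to be the main theorem of that paper, since the other two theorems in its main text are Jacobian formulas with earlier sources (Appendix A). The original proof splits each of two relative covariances into a diagonal part and a low-rank part, expands their commutator, and tracks overlaps among the column spaces of the resulting terms.

We work with a single product of three matrices. Up to an invertible factor, the commutator is the difference between $\Sigma_i\Sigma_a^{-1}\Sigma_j$ and its transpose. Removing the low-rank part of each factor makes this product symmetric, and each removal costs at most the rank removed. Our contributions are the following:

- **A direct proof.** We prove both forms of the rank lower bound using only the elementary rules for the rank of a sum, a product, and a transpose.
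- **The optimal constant.** The argument counts each class once, which lowers $8$ to $6$. We show that no smaller constant is valid.
- **The link to tensor rank.** We observe that the sharper inequality also follows from a theorem of Strassen (1983), and compare our argument with the proofs of that theorem. We claim the direct proof, not priority for the inequality.

## 2 PRELIMINARIES

This section fixes notation and recalls the statement to be proved.

**Shared DPLR form.** Let $\Sigma_1,\dots,\Sigma_K$ be real symmetric positive-definite $m\times m$ matrices. They have a *shared DPLR form with ranks* $r_1,\dots,r_K$ if some $B\in\mathrm{GL}(m)$ satisfies

$$B\Sigma_kB^\top=D_k+U_kU_k^\top,\qquad D_k\succ0\ \text{diagonal},\quad \operatorname{rank}U_k\le r_k,\tag{1}$$

for every $k$. The form has *common rank* $r$ if all $r_k$ equal $r$.

**Relative covariances.** For an anchor class $a$, write $R_{k|a}=\Sigma_k\Sigma_a^{-1}$. With $[X,Y]=XY-YX$, set

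$$\kappa_{\mathrm{nc}}=\max_{a,i,j}\ \operatorname{rank}[R_{i|a},R_{j|a}].$$

**The original bound.** Theorems B.14 and 3.4 of Anonymous (2027) assert, respectively, that Eq. (1) implies

$$\operatorname{rank}[R_{i|a},R_{j|a}]\le2(r_i+r_j+2r_a)\qquad\text{and, for common rank }r,\qquad r\ge\lceil\kappa_{\mathrm{nc}}/8\rceil.\tag{2}$$

## 3 METHODOLOGY

Section 3.1 contains the entire proof of the rank lower bound. Section 3.2 states two complements, which that proof does not use.

### 3.1 Rank Lower Bound by Transposition

**Theorem 3.1 (Rank lower bound).** *Under Eq. (1), all classes $a,i,j$ satisfy*

$$\operatorname{rank}[R_{i|a},R_{j|a}]\le2(r_i+r_a+r_j).\tag{3}$$

*In particular, a common rank $r$ satisfies $r\ge\lceil\kappa_{\mathrm{nc}}/6\rceil$, and both statements in Eq. (2) hold.*

*Proof.* By Eq. (1), $\Sigma_k=G_k+P_k$ with $G_k=B^{-1}D_kB^{-\top}$ and $\operatorname{rank}P_k\le r_k$. Set

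$$E=\Sigma_i\Sigma_a^{-1}\Sigma_j-G_iG_a^{-1}G_j.$$

Replacing the three factors one at a time gives

$$E=P_i\,\Sigma_a^{-1}\Sigma_j-G_iG_a^{-1}\,P_a\,\Sigma_a^{-1}\Sigma_j+G_iG_a^{-1}\,P_j,\tag{4}$$

as one checks by substituting $P_k=\Sigma_k-G_k$. Hence $\operatorname{rank}E\le r_i+r_a+r_j$. The matrix $G_iG_a^{-1}G_j=B^{-1}(D_iD_a^{-1}D_j)B^{-\top}$ is symmetric, so

$$E-E^\top=\Sigma_i\Sigma_a^{-1}\Sigma_j-\Sigma_j\Sigma_a^{-1}\Sigma_i=[R_{i|a},R_{j|a}]\,\Sigma_a.\tag{5}$$

Since $\Sigma_a$ is invertible, the commutator has rank at most $2\operatorname{rank}E$, which proves Eq. (3). For a common rank this gives $\kappa_{\mathrm{nc}}\le6r$, and $r$ is an integer. □

**Role of the assumptions.** Positivity serves only to make $\Sigma_a$ and $D_a$ invertible. Given that invertibility, the proof applies to symmetric matrices over any field, with arbitrary symmetric corrections of rank at most $r_k$.

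### 3.2 Theoretical Analysis

Eq. (5) shows that the commutator has the rank of a real skew-symmetric matrix. That rank is even, so it cannot exceed $2\lfloor m/2\rfloor$. The next proposition shows that the smaller of this bound and Eq. (3) is generically attained.

**Proposition 3.2 (Generic equality).** *Fix $B\in\mathrm{GL}(m)$, nonnegative integers $r_1,\dots,r_K$, and distinct classes $a,i,j$. Define the covariances by Eq. (1). For Lebesgue-almost every choice of positive diagonal $D_k$ and $U_k\in\mathbb R^{m\times r_k}$,*

$$\operatorname{rank}[R_{i|a},R_{j|a}]=2\min\{r_i+r_a+r_j,\ \lfloor m/2\rfloor\}.\tag{6}$$

*Consequently, if $K\ge3$, all $r_k$ equal $r\ge1$, and $m\ge6r-4$, then almost every such family has $\lceil\kappa_{\mathrm{nc}}/6\rceil=r$ and admits no shared DPLR form of smaller common rank.*

The constant $6$ is therefore optimal. By comparison, $\lceil\kappa_{\mathrm{nc}}/8\rceil\le\lceil3r/4\rceil$ falls short of $r$ whenever $r\ge4$.

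The improvement also passes to the approximate bound in Proposition B.15 of Anonymous (2027), by the perturbation argument used there. For singular values in nonincreasing order, write $\tau_s(X)=(\sum_{\ell>s}\sigma_\ell(X)^2)^{1/2}$.

**Corollary 3.3 (Approximate form).** *Let $\widehat R_{k|a}$ be the relative covariances of a family with a shared DPLR form of common rank $r$. Let $R_{k|a}$ be those of an arbitrary covariance family. If $\|R_{k|a}-\widehat R_{k|a}\|_F\le\delta$ for $k\in\{i,j\}$, then*

$$\tau_{6r}\big([R_{i|a},R_{j|a}]\big)\le2\delta\big(\|R_{i|a}\|_2+\|R_{j|a}\|_2+\delta\big).\tag{7}$$

Both results are proved in Appendix C.

## 4 COMPARISONS

We compare the proof with the other routes to Eq. (2) that we know, and then revisit a reported experiment.

### 4.1 Existing Proofs

**The original argument.** Appendix D.17 of Anonymous (2027) applies the Woodbury formula to write each transformed relative covariance as $\Lambda_k+E_k$, with $\Lambda_k$ diagonal and $\operatorname{rank}E_k\le r_k+r_a$. It expands the commutator into three commutators, locates their column spaces inside a sum of four subspaces, and returns to the original coordinates by similarity. The anchor enters both $E_i$ and $E_j$, so it is counted twice. In Eq. (4) it enters once, and no overlaps need to be found.

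**Commuting extensions.** Strassen (1983) proved that a complex $m\times m\times3$ tensor $\mathcal T$ with slices $A_1,A_2,A_3$, where $A_1$ is invertible, satisfies

$$\operatorname{rank}\mathcal T\ge m+\tfrac12\operatorname{rank}\big(A_2A_1^{-1}A_3-A_3A_1^{-1}A_2\big).\tag{8}$$

Under Eq. (1), the tensor with slices $\Sigma_a,\Sigma_i,\Sigma_j$ has rank at most $m+r_a+r_i+r_j$. Indeed, the three matrices $G_k$ are combinations of the same $m$ rank-one matrices, and each $P_k$ needs at most $r_k$ more. Thus Eq. (8) implies Eq. (3), but this deduction leaves the work inside Eq. (8). Strassen's proof, presented in full by Koiran (2020), normalizes one slice, constructs larger commuting matrices containing the other two, and reads the bound from a block of their commutator.

**Block elimination.** The shortest alternative we know follows Ottaviani (2007, Lemma 3.1 and Theorems 3.2 and 4.1). One arranges the slices in a $3m\times3m$ block matrix and checks that each rank-one tensor contributes rank two to it. Block elimination then shows that its rank is $2m$ plus the commutator rank. Inserting the tensor decomposition above and cancelling $2m$ gives Eq. (3).

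Our proof needs no auxiliary block matrix, elimination, or count of rank-one tensors. The diagonal parts cancel in Eq. (5) before any rank is taken. The saving comes from two features of Eq. (1): the matrices are symmetric, and each low-rank term belongs to a single class. We do not claim a new proof of Eq. (8) for general tensors.

### 4.2 The Reported Rank Diagnostic

Appendix E.7 of Anonymous (2027) generates four classes with $m=15$ and $r=2$, and reports $\kappa_{\mathrm{nc}}=12$ for the population covariances in every seed. The original upper bound of $16$ exceeds the dimension, whereas Eq. (6) gives exactly $2\min\{6,7\}=12$.

The sample covariances are reported to have $\kappa_{\mathrm{nc}}=14$, the largest value possible in dimension $15$. Taken as an exact rank, this excludes a shared rank-two form for those matrices by Theorem 3.1. The reported agreement $\lceil12/8\rceil=\lceil14/8\rceil=2$ therefore depends on the slack in the constant $8$. The conclusion that the population rank is two is unaffected.

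## 5 CONCLUSION

The rank lower bound holds because $\Sigma_i\Sigma_a^{-1}\Sigma_j$ differs from a symmetric matrix by rank at most $r_i+r_a+r_j$. This observation proves the theorem at full strength in a few lines and gives the optimal constant.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been machine-checked.

## REPRODUCIBILITY STATEMENT

All proofs appear in Section 3.1 and Appendix C. No experiments were run, and the measured values in Section 4.2 are quoted from Anonymous (2027).

## APPENDIX

## A Related Work

**Commutators and tensor rank.** The middle expression in Eq. (5), and its relation to the commutator, go back to Strassen (1983). Ottaviani (2007) treats symmetric slices, and our example in Appendix C.1 adapts the $2\times2$ block construction in the proof of his Theorem 4.1. Degani et al. (2005) bound the size of commuting extensions by commutator rank in their study of cubature. Section 3.1 estimates Strassen's matrix without passing to a larger space.

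**Low-rank perturbations.** Both steps of our proof are standard taken separately. Replacing factors one at a time is the triangle inequality for the bi-invariant metric $\operatorname{rank}(X-Y)$ on invertible matrices; see Arzhantseva & Păunescu (2017). That a symmetric-plus-low-rank matrix has a low-rank skew part is the easy direction of Theorem 12 of Del Corso et al. (2019). Our contribution is to apply the two steps to $\Sigma_i\Sigma_a^{-1}\Sigma_j$. We know of no earlier proof of the DPLR bound along these lines.

**Jacobians for correlation matrices.** Anonymous (2027) attributes the determinant in its Theorem 3.2 to work on the parametrization of Archakov & Hansen (2021). Archakov & Hansen (2026, Proposition 2 and Theorem 3) give determinant and conditioning results for a whole family of such maps. Theorem 3.3 of Anonymous (2027) rests on the scale–correlation Jacobian used by Barnard et al. (2000), written in log-variances.

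## B Supplementary Development

The off-log Jacobian formula and its spectral bounds are independent of the rank lower bound. Anonymous (2027) derives them by differentiating the constraint that defines the inverse map and forming a Schur complement. We record a derivation from the forward map that avoids both steps, with no claim of priority.

Let $C$ be a positive-definite $d\times d$ correlation matrix with eigenvalues $\lambda_1,\dots,\lambda_d\in[\alpha,\beta]$, where $\alpha>0$. Put $m=d(d-1)/2$, $c=(C_{pq})_{p<q}$, $\phi(C)=\sqrt2\,((\log C)_{pq})_{p<q}$, and $J_\phi=\partial\phi/\partial c$. Let $\mathcal L=D\exp_{\log C}$ act on symmetric matrices, and define $A_{pq}=[\mathcal L(e_qe_q^\top)]_{pp}$.

**Proposition B.1 (Off-log Jacobian).** *With quotients at equal eigenvalues read as limits,*

$$\det J_\phi=2^{m/2}\,\frac{\det A}{\det\mathcal L},\qquad \det\mathcal L=\det C\prod_{p<q}\frac{\lambda_p-\lambda_q}{\log\lambda_p-\log\lambda_q}.\tag{9}$$

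*Moreover, $A$ and $\sqrt2\,J_\phi^{-1}$ are symmetric with eigenvalues in $[\alpha,\beta]$.*

## C Proofs of Formal Results

### C.1 Generic equality

*Proof.* Put $t=\min\{r_i+r_a+r_j,\lfloor m/2\rfloor\}$ and $\Omega=\Sigma_i\Sigma_a^{-1}\Sigma_j-\Sigma_j\Sigma_a^{-1}\Sigma_i$. By Eq. (5), $\Omega$ has the rank of the commutator. Theorem 3.1 and skew-symmetry give $\operatorname{rank}\Omega\le2t$. Replacing each $\Sigma_k$ by $B\Sigma_kB^\top$ replaces $\Omega$ by $B\Omega B^\top$, so we may assume $B=I$.

We first construct one family of rank $2t$. In dimension two, let

$$F=I+\mathbf 1\mathbf 1^\top=\begin{bmatrix}2&1\\1&2\end{bmatrix},\qquad H=\begin{bmatrix}1&0\\0&2\end{bmatrix},\qquad W=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.$$

The triples $(\Sigma_i,\Sigma_a,\Sigma_j)=(F,I,H)$, $(I,F,H)$, and $(H,I,F)$ give $\Omega=W$, $-W/3$, and $-W$, respectively. Each has a rank-one correction in the class that receives $F$ and none in the other two.

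Choose nonnegative integers $t_i\le r_i$, $t_a\le r_a$, and $t_j\le r_j$ with sum $t$. Take the direct sum of $t_i$, $t_a$, and $t_j$ copies of the respective triples, and append $I_{m-2t}$ to each matrix. Give any remaining classes the identity covariance. This family satisfies Eq. (1), after padding each $U_k$ with zero columns, and has $\operatorname{rank}\Omega=2t$.

If $t=0$, Eq. (6) already holds. Otherwise, some $2t\times2t$ minor of $(\det\Sigma_a)\,\Omega$ is nonzero at this family. That minor is a polynomial in the entries of the $D_k$ and $U_k$, so it vanishes only on a null set. This proves Eq. (6).

For common rank $r$, triples with a repeated index have zero commutator. Applying Eq. (6) to the finitely many other triples gives $\kappa_{\mathrm{nc}}=2\min\{3r,\lfloor m/2\rfloor\}$ almost everywhere. When $m\ge6r-4$, this lies between $6r-4$ and $6r$. Hence $\lceil\kappa_{\mathrm{nc}}/6\rceil=r$, and Theorem 3.1 excludes every smaller common rank. □

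### C.2 Approximate form

*Proof.* Suppress the anchor and put $\Delta_k=R_k-\widehat R_k$. By Eckart & Young (1936), $\tau_s(X)$ is the Frobenius distance from $X$ to the matrices of rank at most $s$. Theorem 3.1 gives $\operatorname{rank}[\widehat R_i,\widehat R_j]\le6r$, so $\tau_{6r}([R_i,R_j])$ is at most the Frobenius norm of

$$[R_i,R_j]-[\widehat R_i,\widehat R_j]=[\Delta_i,R_j]+[R_i,\Delta_j]-[\Delta_i,\Delta_j].$$

Since $\|[X,Y]\|_F\le2\|X\|_F\|Y\|_2$ and $[X,Y]=-[Y,X]$, the three terms have norms at most $2\delta\|R_j\|_2$, $2\delta\|R_i\|_2$, and $2\delta^2$. □

### C.3 Off-log Jacobian

*Proof.* The integral formula for the derivative of the exponential (Higham, 2008) reads $\mathcal L(X)=\int_0^1C^sXC^{1-s}\,\mathrm ds$. Let $u_1,\dots,u_d$ be orthonormal eigenvectors of $C$. The matrices $u_pu_q^\top+u_qu_p^\top$, $p\le q$, form a Frobenius-orthogonal eigenbasis of $\mathcal L$, with eigenvalues

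$$\int_0^1\lambda_p^s\lambda_q^{1-s}\,\mathrm ds=\frac{\lambda_p-\lambda_q}{\log\lambda_p-\log\lambda_q}\in[\alpha,\beta].$$

Thus $\mathcal L$ is self-adjoint. The eigenvalue for $p=q$ is $\lambda_p$, so multiplying gives the second formula in Eq. (9).

Now use the orthonormal basis consisting of the $e_pe_p^\top$ followed by the $(e_pe_q^\top+e_qe_p^\top)/\sqrt2$, $p<q$. The upper-left block of $\mathcal L$ is $A$. Let $M$ and $N$ be the upper-right and lower-right blocks of $\mathcal L^{-1}=D\log_C$. The last $m$ coordinates of $C$ and $\log C$ are $\sqrt2\,c$ and $\phi(C)$, and the diagonal of $C$ is constant. Hence $J_\phi=\sqrt2\,N$. Taking determinants in

$$\mathcal L\begin{bmatrix}I&M\\0&N\end{bmatrix}=\begin{bmatrix}A&0\\ *&I\end{bmatrix}$$

gives Jacobi's complementary-minor identity $\det\mathcal L\,\det N=\det A$, and hence the first formula in Eq. (9). Finally, $A$ and $N$ are principal submatrices of the symmetric matrices $\mathcal L$ and $\mathcal L^{-1}$. Their eigenvalues therefore lie in $[\alpha,\beta]$ and $[\beta^{-1},\alpha^{-1}]$, respectively, and $\sqrt2\,J_\phi^{-1}=N^{-1}$. □
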